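# What Thy Neighbor Is Worth: Tight Regret Bounds for Adversarial Bandits in a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual plays a $K$-armed adversarial bandit while observing the actions, rewards and sampling distributions of her neighbors. Celis and Salehi introduced this model and studied its regret up to logarithmic factors. We determine how far such guarantees can be improved.

When the neighbors' distributions are announced in advance, we characterize the minimax regret up to universal constants, for every number of arms, every horizon and every sequence of distributions. The answer is an explicit quantity $\Gamma$. It depends on the order of the rounds: reversing time can change it by a factor $\Theta(\ln\ln K)$.

In the original model, neighbors may react to the past and their distributions are seen only afterwards. There we give an efficient algorithm with regret $O(\ln K/\ln\ln K)\cdot\mathbb E\,\Gamma$, and we construct neighbors against whom no algorithm attains a smaller ratio.

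## 1 Introduction

A farmer who can see the surrounding fields learns about seeds that she never plants. What she learns depends on her neighbors. They may try some varieties every year and neglect others for a decade, and they may change their habits after a good harvest. This raises the question: *for a given pattern of neighbor behavior, what is the least regret she can attain, and how much more does she suffer if the pattern takes shape while she plays?*

Celis and Salehi [CS17] model this situation as a bandit with side observations. For adversarial rewards they propose the algorithm EXPN and state the guarantee

$$
R\le \mathbb E\left[2\sqrt{\Big(T+\sum_{t=1}^T\gamma_t\Big)\ln K}\right],\qquad \gamma_t=\sum_{j=1}^K\frac{p_j(t)}{p_j(t)+\sum_i q^i_j(t)}. \tag{1}
$$

Here $p(t)$ is the individual's distribution and $q^i(t)$ is that of neighbor $i$. Their lower bound in terms of $\gamma_t$ concerns EXPN itself, so it leaves open what other algorithms can do.

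One could look for the answer in the literature on feedback graphs. The bounds there for changing feedback, like (1), add up a difficulty score over the rounds. We show that no bound obtained by summing a function of each round's observation probabilities can be tight up to constants. The right approach is to follow each *arm* through time, and only then combine the arms.

### 1.1 Summary of Our Results

**The Model.** There are $K\ge2$ arms and $T$ rounds. In round $t$ the adversary sets rewards $g(t)\in[0,1]^K$, each neighbor $i$ sets a distribution $q^i(t)$, and the individual sets a distribution $p(t)$. Everyone then draws an arm independently. The individual sees the drawn arms and their rewards, and afterwards the distributions $q^i(t)$. If she draws $a(t)$, her regret is

$$R=\max_{j}\ \mathbb E\sum_{t=1}^T\big(g_j(t)-g_{a(t)}(t)\big).$$

The *rate* of arm $j$ is the probability that some neighbor plays it:

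$$r_j(t)=1-\prod_i\big(1-q_j^i(t)\big).$$

The array of rates is the *schedule*. We consider two settings.

1. In the *announced* setting, all $q^i(t)$ are fixed and told to the individual in advance, and the rewards form a fixed unknown table. We write $R^\star$ for the minimax regret.
2. In the *reactive* setting, which is that of [CS17], $g(t)$ and $q^i(t)$ may depend on the past. The schedule is then random.

**The Announced Setting.** We define a function $\Gamma$ of the schedule and prove $R^\star=\Theta(\Gamma)$, with no restriction on $K$, $T$ or the neighbors (Theorem 3.2). For $1\le b\le K$ neighbors who play uniformly at random, this gives

$$R^\star=\Theta\Big(\min\Big\{T,\sqrt{TK\ln(1+b)/b}\Big\}\Big).$$

In this case the $\ln K$ in (1) can be lowered to $\ln(1+b)$ and no further. We also show that the largest effect of reordering the rounds is a factor $\Theta(\ln\ln K)$ (Proposition 3.4).

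**The Reactive Setting.** Our benchmark is the value of $\Gamma$ on the schedule that actually occurs. The best ratio of $R$ to $\mathbb E\,\Gamma$ that an algorithm can guarantee is

$$\Theta(\ln K/\ln\ln K)$$

(Theorems 4.1 and 4.2). Even a schedule that is fixed in advance, but not announced, can force a ratio $\Omega(\sqrt{\ln K/\ln\ln K})$.

## 2 Related Work

Adversarial bandits [ACFS02] with side observations were introduced in [MS11]. For changing feedback graphs with independence numbers $\alpha_t$, the standard guarantee is $\tilde O(\sqrt{\sum_t\alpha_t})$ [ACDK15, ACG+17]. When all arms have a common rate $r$, the bounds of [ACG+17] are $O(\sqrt{T\ln K/r})$ and, for $r\gtrsim1/K$ and large $T$, $\Omega(\sqrt{T/r})$. A common rate that changes over time is treated in [KNV16]. Fixed graphs at all horizons [KC23] and i.i.d. random graphs [EFHC22] are understood up to logarithmic factors.

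The logarithms themselves are studied in [EECC23], in the worst case over graphs of a given independence number, and in [CHZ24], which gives the exact order for a fixed union of cliques. These are the closest results to Theorem 3.2. We know of no earlier constant-factor characterization for rates that vary with the arm and the round. Cooperative algorithms [CGMM16, BM19] address a different problem, since they prescribe what the neighbors do.

Several of our tools are borrowed.

- Bounding adversarial regret through the minimax theorem, Thompson sampling and a potential of the posterior follows [RV16, BDKP15, LS19]. The potential we use is new.
- Adding a penalty that moves a variance term onto the comparator is an idea from second-order expert bounds [CMS07, SL14].
- Our first lower bound refines the change of measure of [ACFS02], with unequal gaps as in [Lat15].
- The shrinking sets in our second lower bound resemble those used in online load balancing [ANR95].

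## 3 Technical Overview for the Announced Setting

### 3.1 Preliminaries

A *boost* is a vector $\varepsilon\in[0,1]^T$, thought of as extra reward given secretly to one arm. Its *size* is $|\varepsilon|=\sum_t\varepsilon_t$, and its *cost* for arm $j$ is

$$c_j(\varepsilon)=\sum_{t=1}^T\varepsilon_t^2\prod_{s<t}\big(1+r_j(s)\varepsilon_s^2\big).$$

Informally, $\varepsilon_t^2$ is what one pull in round $t$ reveals. The product is the factor by which the neighbors' earlier observations have raised the odds that $j$ is the boosted arm. Let

$$C_j(x)=\min\{c_j(\varepsilon):|\varepsilon|=x\},\qquad G_j(y)=\max\{|\varepsilon|:c_j(\varepsilon)\le y\},$$

with $C_j(x)=\infty$ for $x>T$. One may read $C_j(x)$ as the number of arms like $j$ needed to hide a boost of size $x$. We define

$$
\boxed{\ \Gamma=\max\Big\{x>0:\ \sum_{j=1}^K\frac1{C_j(x)}\ge1\Big\}.\ }
$$

These extrema are attained by compactness, and $\Gamma\le T$. The following facts are proved in Appendix A.1.

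**Lemma 3.1.**

- (a) $C_j(x)\le y$ if and only if $x\le G_j(y)$. Also, $G_j(zy)\le\sqrt z\,G_j(y)$ for $z\ge1$.
- (b) If $y_j>0$ and $G_j(y_j)\le x$ for all $j$, then $\Gamma\le x\max\{1,(\sum_j1/y_j)^{1/2}\}$.
- (c) $\Gamma\ge\sqrt T$.
- (d) If arm $j$ has rate $\rho>0$ on a set $I$ of $\tau$ rounds and $c_j(\varepsilon)\le y$, then $\sum_{t\in I}\varepsilon_t\le\sqrt{2(\tau/\rho)\ln(1+\rho y)}$.
- (e) Every probability vector $p$ satisfies $\sum_{j:p_j>0}p_jG_j(1/p_j)\le2\Gamma$.

### 3.2 Formal Statement of Results

**Theorem 3.2.** *For all $K\ge2$, all $T\ge1$ and all announced neighbors,*

$$\Gamma/12000\ \le\ R^\star\ \le\ 128\,\Gamma .$$

We have not optimized the constants. For rates that do not change, the answer has a simple form.

**Corollary 3.3.** *Suppose $r_j(t)=r_j$ for all $t$. Let $v>0$ solve*

$$\sum_{j=1}^K\frac{r_j}{e^{r_jv}-1}=1,$$

*where a term with $r_j=0$ is read as $1/v$. Then $R^\star=\Theta(\min\{T,\sqrt{vT}\})$.*

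With no neighbors $v=K$, and with full information $v=\ln(1+K)$. A common rate $r$ gives $v=\ln(1+rK)/r$, which yields the formula for uniform neighbors in Section 1.1.

In general, the dependence of $c_j$ on the order of the rounds cannot be removed.

**Proposition 3.4.** *For $K\ge16$, permuting the rounds changes $R^\star$ by a factor $O(\ln\ln K)$. For infinitely many $K$, there are neighbors for which reversing the rounds changes $R^\star$ by a factor $\Omega(\ln\ln K)$.*

We prove the upper bound of Theorem 3.2 here. The other proofs are in Appendix A.

### 3.3 Proof of the Upper Bound in Theorem 3.2

Fix an arm $j$. Let $C^t$ and $G^t$ be the functions $C_j$ and $G_j$ computed from rounds $t,\dots,T$ only, so that $G^{T+1}=0$. For $p\ge0$ define

$$
F^t(p)=\int_0^\infty\frac{p}{1+p\,C^t(x)}\,dx=\int_0^\infty G^t(y)\,\frac{p^2}{(1+py)^2}\,dy. \tag{2}
$$

The first integrand is zero where $C^t(x)=\infty$. The two forms agree by Fubini's theorem and Lemma 3.1(a). The first form shows that $F^t$ is concave.

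**Lemma 3.5.** *Let $p\in(0,1]$, $\delta\in[0,1]$ and $\max\{p,r_j(t)\}\le o\le1$. Then*

$$(1-o)F^{t+1}(p)+\frac o2\Big[F^{t+1}(p+p\delta)+F^{t+1}(p-p\delta)\Big]\le F^t(p)-\frac{p\delta}{32}.$$

*Proof.* Let $W=G^{t+1}(3/p)-G^{t+1}(1/p)$. For $f(u)=u/(1+uy)$ and $z=py$, direct computation gives

$$f(p)-\frac{f(p+p\delta)+f(p-p\delta)}2=\frac{pz\delta^2}{(1+z)\big((1+z)^2-z^2\delta^2\big)}\ge\frac{pz\delta^2}{(1+z)^3}.$$

This is at least $3p\delta^2/64$ when $1\le z\le3$. The set of $x$ with $1/p<C^{t+1}(x)\le3/p$ has length $W$. By the first form of (2), the left side of the lemma is therefore at most

$$F^{t+1}(p)-\tfrac3{64}\,op\delta^2W. \tag{3}$$

Now take a boost on rounds $t+1,\dots,T$ of cost at most $y\le2/p$, and prepend the entry $\delta/2$. The new cost is at most

$$y+\frac{\delta^2}4\big(1+r_j(t)y\big)\le y+h,\qquad\text{where } h=\frac{3o\delta^2}{4p}\le\frac1p.$$

Hence $G^t(y+h)\ge G^{t+1}(y)+\delta/2$ for $y\le2/p$. We also have $G^t\ge G^{t+1}$ everywhere, and the kernel in (2) is at least $p^2/16$ on $[1/p,3/p]$. Thus

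$$
\begin{aligned}
F^t(p)-F^{t+1}(p)&\ge\frac{p^2}{16}\int_{1/p}^{2/p}\big[G^t(y+h)-G^{t+1}(y+h)\big]dy\\
&\ge\frac{p^2}{16}\Big(\frac\delta{2p}-\int_{1/p}^{2/p}\big[G^{t+1}(y+h)-G^{t+1}(y)\big]dy\Big)\\
&\ge\frac{p^2}{16}\Big(\frac{\delta}{2p}-hW\Big)=\frac{p\delta}{32}-\frac3{64}\,op\delta^2W .
\end{aligned}
$$

The last inequality holds because the integral equals $\int_{2/p}^{2/p+h}G^{t+1}-\int_{1/p}^{1/p+h}G^{t+1}$ and $G^{t+1}$ is nondecreasing. Combining this with (3) proves the lemma. ∎

*Proof of the upper bound.* We may assume binary rewards, since the individual can round each observed reward at random without changing its mean. Consider the finite game in which she picks a deterministic policy and the adversary picks a table $g$ and a comparator $J$. By von Neumann's minimax theorem, it suffices to attain expected regret $128\Gamma$ against each prior on $(g,J)$.

Given a prior, let $p_j(t)$ be the posterior probability of $J=j$ before round $t$, and play from $p(t)$. Condition on the history before round $t$, and drop $t$ from the notation. For $p_j>0$ let

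$$\delta_j=\mathbb E[g_j\mid J=j]-\mathbb E g_j.$$

The expected regret in this round is $\sum_jp_j\delta_j$.

Arm $j$ is observed with probability $o=1-(1-p_j)(1-r_j)\ge\max\{p_j,r_j\}$, independently of $(g,J)$. If it is observed, draw an auxiliary sign $\sigma\in\{\pm1\}$ with conditional mean $g_j-\mathbb Eg_j$. Otherwise set $\sigma=0$. Then

$$\Pr(\sigma=\pm1)=o/2,\qquad \Pr(\sigma=\pm1\mid J=j)=o(1\pm\delta_j)/2.$$

Since $\sigma$ is a randomized function of the observation,

$$\mathbb E[p_j(t+1)\mid\sigma]=\Pr(J=j\mid\sigma)=p_j(1+\sigma\delta_j).$$

Jensen's inequality and Lemma 3.5, applied with $\delta=|\delta_j|$, give

$$\mathbb E\,F_j^{t+1}(p_j(t+1))\le F_j^t(p_j(t))-p_j\delta_j/32 .$$

Summing over arms and rounds bounds the regret by $32\sum_jF_j^1(p_j(1))$. By (2) and Lemma 3.1(a),

$$F_j^1(p)\le pG_j(1/p)\int_0^\infty\frac{\max\{1,\sqrt z\}}{(1+z)^2}dz=\Big(1+\frac\pi4\Big)pG_j(1/p).$$

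Lemma 3.1(e) completes the proof. ∎

## 4 Technical Overview for the Reactive Setting

### 4.1 Formal Statement of Results

In this section $\Gamma$ is evaluated on the realized schedule. We call our algorithm PEN, for the penalties it uses.

**Theorem 4.1.** *Let $K\ge3$. Against arbitrary reactive neighbors and rewards, PEN has regret*

$$R=O\Big(\frac{\ln K}{\ln\ln K}\Big)\cdot\mathbb E\,\Gamma.$$

*It does not need to know $T$, and given the rates it takes $O(K)$ time per round.*

**Theorem 4.2.** *There is a constant $c>0$ such that for all sufficiently large $K$ there are arbitrarily large horizons $T$ at which the following hold for every algorithm.*

- *(i) There are a fixed reward table and $K$ reactive neighbors with*
$$R\ge c\,\frac{\ln K}{\ln\ln K}\;\mathbb E\,\Gamma.$$
*These neighbors never use the individual's actions.*
- *(ii) There are a fixed reward table and $K$ neighbors with fixed but unannounced distributions with*
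$$R\ge c\,\sqrt{\frac{\ln K}{\ln\ln K}}\;\Gamma.$$

Theorem 4.2 is proved in Appendix B. In the construction, the neighbors rarely play the arms in a set that shrinks over $\Theta(\ln K/\ln\ln K)$ phases and always contains the good arm. Few arms stay in the set for long, so $\Gamma$ is comparable to the regret of a single phase. However, the neighbors choose which other arms stay by rejection sampling, so that their observed rewards resemble those of the good arm. The individual then pays that regret in every phase.

### 4.2 The PEN Algorithm

PEN applies the estimator of [CS17] to the losses $\ell_j=1-g_j$ and adds a penalty to rarely observed arms. Each arm has an *allowance* $\theta_j$ that limits its penalty. The allowance grows when the arm's past penalties form a large boost of small cost.

Let $\lambda=2+(\ln K)^{1/3}$. The algorithm runs in epochs, each with a guess $x$ for $\Gamma$. The first guess is $x=4\ln\lambda$. At the start of an epoch, set $\eta=(\ln\lambda)/x$, and set $w_j=1$, $\theta_j=1/K$ and $B_j=0$ for all $j$. In each round:

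1. Play from $p_j\propto w_j$. After seeing the rates, compute
$$o_j=1-(1-p_j)(1-r_j),\qquad \beta_j=\min\Big\{1,\frac{\eta}{r_j+\theta_j}\Big\}.$$
2. Let $\hat\ell_j=\ell_j/o_j$ if arm $j$ was observed and $\beta_j<1$, and let $\hat\ell_j=0$ otherwise. Put $z_j=\hat\ell_j+3\beta_j$ and multiply $w_j$ by $e^{-\eta z_j}$.
3. Add $\beta_j$ to $B_j$. If $B_j\ge x$, arm $j$ completes a *stage*: multiply $\theta_j$ by $\lambda$ and reset $B_j$ to $0$.
4. If $\sum_j\theta_j>1+\lambda^2$, double $x$ and start a new epoch.

### 4.3 Proof of Theorem 4.1

**Lemma 4.3.** *If step 4 ends an epoch with guess $x$, then $x\le\Gamma$.*

*Proof.* Suppose arm $j$ completes a stage with allowance $\theta$. Let $\varepsilon_t=\beta_j(t)$ during that stage and $\varepsilon_t=0$ elsewhere. Reduce the last entry of the stage so that $|\varepsilon|=x$. The numbers $u_t=(r_j(t)+\theta)\varepsilon_t^2$ satisfy $u_t\le\eta\varepsilon_t$, so

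$$\theta\,c_j(\varepsilon)\le\sum_tu_t\prod_{s<t}(1+u_s)=\prod_t(1+u_t)-1\le e^{\eta x}=\lambda.$$

The new allowance $\lambda\theta$ is thus at most $\lambda^2/C_j(x)$. It follows that $\sum_j\theta_j\le1+\lambda^2\sum_j1/C_j(x)$ throughout the epoch. Step 4 can therefore apply only if $\sum_j1/C_j(x)>1$. ∎

*Proof of Theorem 4.1.* If $\sqrt T<4\ln\lambda$, then Lemma 3.1(c) gives $R\le T\le4\ln\lambda\cdot\mathbb E\,\Gamma$. Otherwise the first guess is at most $\Gamma$. By Lemma 4.3, the guesses of all epochs then sum to at most $4\Gamma$.

Fix a comparator $j^\star$. On each epoch, the standard inequality for exponential weights with nonnegative losses (see [BC12]) states that

$$\sum_t\Big[\sum_jp_j\Big(z_j-\frac\eta2z_j^2\Big)-z_{j^\star}\Big]\le\frac{\ln K}\eta. \tag{4}$$

Let $\mathbb E_t$ denote expectation over the draws of round $t$. We claim that

$$p_j\,\mathbb E_t\Big[z_j-\frac\eta2z_j^2\Big]\ge p_j\ell_j-\theta_j\beta_j. \tag{5}$$

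If $\beta_j=1$, then $z_j=3$, and (5) follows from $\eta\le1/4$. If $\beta_j<1$, then $\mathbb E_tz_j=\ell_j+3\beta_j$ and $\mathbb E_tz_j^2\le1/o_j+15\beta_j$. Since $o_j\ge(p_j+r_j)/2$,

$$\frac{\eta p_j}{2o_j}\le\frac{\eta p_j}{p_j+r_j}\le\frac{\eta(p_j+\theta_j)}{\theta_j+r_j}=(p_j+\theta_j)\beta_j.$$

Together with $15\eta/2\le2$, this proves (5).

In both cases $\mathbb E_tz_{j^\star}\le\ell_{j^\star}+3\beta_{j^\star}$. Summing (4) over the epochs and taking expectations gives

$$R\le\mathbb E\sum_{\text{epochs}}\Big[\frac{x\ln K}{\ln\lambda}+3\sum_t\beta_{j^\star}(t)+\sum_t\sum_j\theta_j(t)\beta_j(t)\Big].$$

The penalties in one stage, complete or not, sum to at most $x+1\le2x$. The allowances in use lie between $1/K$ and $1+\lambda^2\le\lambda^3$. So an arm has at most $4+\ln K/\ln\lambda$ stages per epoch, which bounds the second term.

The allowances of an arm grow geometrically, and those used in the last round of an epoch sum to at most $1+\lambda^2$. So the third term is at most $4x(1+\lambda^2)$.

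Each bracket is therefore $O\big(x(\ln K/\ln\lambda+\lambda^2)\big)=O(x\ln K/\ln\ln K)$, and the theorem follows. ∎

### 4.4 Comparison to Alternate Approaches

Replacing each $\gamma_t$ by its maximum over $p(t)$ turns (1) into a bound that depends only on the neighbors. This bound can exceed $\Gamma$ by a power of $K$.

Let $K=m^2$, split the arms into $m$ equal blocks, and split time into $m$ equal phases. In phase $i$, one neighbor plays uniformly in block $i$, and every other arm has a neighbor of its own. Taking $p(t)$ uniform on block $i$ gives $\gamma_t=m/2$, so the bound is $\Omega(K^{1/4}\sqrt{T\ln K})$.

On the other hand, each arm has rate $1/m$ in $T/m$ rounds and rate $1$ in the rest. Lemma 3.1(b,d) with $y_j=K$ gives $\Gamma\le2\sqrt{2T\ln(1+K)}$. On this schedule PEN is within a logarithmic factor of the full-information regret.

## 5 Conclusion & Future Work

We have determined the minimax regret for announced neighbors, and the optimal loss relative to it for arbitrary neighbors, both up to universal constants.

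Two questions remain. First, the upper bound in Theorem 3.2 uses the minimax theorem, and we do not have an efficient algorithm that attains it. Second, for schedules that are fixed but unannounced, we only show that the optimal ratio lies between $\sqrt{\ln K/\ln\ln K}$ and $\ln K/\ln\ln K$, up to constants.

## Appendix A: Announced Neighbors

### A.1 Proof of Lemma 3.1

The cost is nondecreasing in every $\varepsilon_t$ and every rate. It satisfies $c_j(s\varepsilon)\le s^2c_j(\varepsilon)$ for $0\le s\le1$. We also use the identity

$$\sum_tu_t\prod_{s<t}(1+u_s)=\prod_t(1+u_t)-1. \tag{6}$$

(a) Both claims follow by scaling a boost down.

(b) Let $z=\max\{1,\sum_j1/y_j\}$. If $x'>\sqrt z\,x$, then (a) gives $C_j(x')>zy_j$ for all $j$. Hence $\sum_j1/C_j(x')<1$.

(c) By (6), the constant boost $\varepsilon_t=T^{-1/2}$ costs at most $(1+1/T)^T-1<2\le K$ for every arm.

(d) Set $\varepsilon$ to zero outside $I$. By (6), $\prod_{t\in I}(1+\rho\varepsilon_t^2)\le1+\rho y$. Now use $u\le2\ln(1+u)$ for $u\in[0,1]$ and the Cauchy–Schwarz inequality.

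(e) Take $x>\Gamma$ and put $\pi_j=1/C_j(x)$, so that $\sum_j\pi_j<1$. If $G=G_j(1/p_j)$ exceeds $x$, scaling gives $C_j(x)\le(x/G)^2/p_j$. This means $G\le x\sqrt{\pi_j/p_j}$. Therefore

$$\sum_jp_jG_j(1/p_j)\le x\Big(1+\sum_j\sqrt{p_j\pi_j}\Big)\le2x.$$

Let $x$ decrease to $\Gamma$. ∎

### A.2 Proof of the Lower Bound in Theorem 3.2

We begin with a change of measure that is used again in Appendix B.

**Lemma A.1.** *Let $P_1\ll P_0$ be the laws of the history of one algorithm in two environments, and let $L_t$ be the likelihood ratio of the first $t$ rounds. Fix an arm $j$, a boost $\varepsilon$ and numbers $M_t>0$. Put $Z_t=\sum_{s\le t}\varepsilon_s^2\mathbf 1\{a(s)=j\}$. Suppose that*

1. *$P_1\big(L_{t-1}\le M_te^{Z_{t-1}}\text{ for all }t\le T\big)\ge2/3$, and*
2. *$\mathbb E_0\sum_t\varepsilon_t^2M_t\mathbf 1\{a(t)=j\}\le1/200$.*

*Then $\mathbb E_1\sum_t\varepsilon_t\mathbf 1\{a(t)\ne j\}\ge\frac12\big(|\varepsilon|-\sqrt T/4\big)$.*

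*Proof.* Let $Y=\sum_t\varepsilon_t^2\mathbf 1\{a(t)=j,\ L_{t-1}\le2M_t\}$. The conditional law of $a(t)$ given the past is the same in both environments. Changing measure term by term and using condition 2 gives $\mathbb E_1Y\le1/100$. Hence $P_1(Y>1/16)<1/6$.

Suppose the event in condition 1 holds and $Z_T>1/16$. Then $L_{t-1}\le2M_t$ up to and including the first round with $Z_t>1/16$, so $Y>1/16$. It follows that $P_1(Z_T\le1/16)\ge1/2$. When $Z_T\le1/16$, Cauchy–Schwarz gives $\sum_t\varepsilon_t\mathbf 1\{a(t)=j\}\le\sqrt T/4$. ∎

*Proof of the lower bound.* Write $C_j=C_j(\Gamma)$, and let $\varepsilon_j$ be a boost of size $\Gamma$ and cost $C_j$. Relabel the arms so that $C_K$ is largest. Then $\sum_{j<K}1/C_j\ge1/2$. For $j<K$ define

$$m_j(t)=\prod_{s<t}\big(1+r_j(s)\varepsilon_j(s)^2\big),\qquad d_j(t)=\frac{\Gamma\,\varepsilon_j(t)^2m_j(t)}{2C_j},\qquad I_j=\{t:d_j(t)\le\varepsilon_j(t)\}.$$

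Since $\sum_td_j(t)=\Gamma/2$, we have $\sum_{t\in I_j}\varepsilon_j(t)\ge\Gamma/2$.

All rewards are independent Bernoulli variables. Under $P_0$, arm $j<K$ has mean $\frac12-d_j(t)/5$ for $t\in I_j$, and all other means are $\frac12$. The law $P_j$ differs only in that arm $j$ has mean $\frac12+\varepsilon_j(t)/5$ for $t\in I_j$.

Suppose an algorithm has regret at most $\Gamma/12000$ on every table. Its expected regret against arm $K$ under $P_0$ is

$$\sum_{j<K}\frac{\Gamma D_j}{10\,C_j},\qquad\text{where } D_j=\mathbb E_0\sum_{t\in I_j}\varepsilon_j(t)^2m_j(t)\mathbf 1\{a(t)=j\}.$$

So some $j<K$ has $D_j\le1/600$. We apply Lemma A.1 to $P_j$, with $\varepsilon_t=\varepsilon_j(t)\mathbf 1\{t\in I_j\}$ and $M_t=3m_j(t)$. Condition 2 holds by the choice of $j$.

For condition 1, note that the two means of arm $j$ in round $t$ differ by at most $2\varepsilon_t/5$, and its variance under $P_0$ is at least $0.21$. An observation of arm $j$ therefore multiplies the likelihood ratio by a factor of $P_j$-mean at most $1+0.16\,\varepsilon_t^2/0.21\le1+\varepsilon_t^2$. When $a(t)\ne j$, this observation occurs with probability $r_j(t)$.

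Thus $L_te^{-Z_t}/m_j(t+1)$ is a nonnegative $P_j$-supermartingale starting at $1$. It exceeds $3$ with probability at most $1/3$, which gives condition 1.

Under $P_j$, the mean of arm $j$ exceeds every other mean in round $t$ by at least $\varepsilon_t/5$. By Lemmas A.1 and 3.1(c), the expected regret is at least $\frac1{10}(\Gamma/2-\Gamma/4)=\Gamma/40$. This is a contradiction. ∎

### A.3 Proof of Corollary 3.3

Let $y_j=(e^{r_jv}-1)/r_j$, with $y_j=v$ when $r_j=0$. Then $\sum_j1/y_j=1$. By (6), the constant boost of size $\min\{T,\sqrt{vT}\}$ costs at most $y_j$ for arm $j$. So $\Gamma$ is at least this size.

Conversely, $G_j(y_j)\le\sqrt{2vT}$ by Lemma 3.1(d), or by Cauchy–Schwarz when $r_j=0$. Lemma 3.1(b) gives $\Gamma\le\sqrt{2vT}$. Since also $\Gamma\le T$, Theorem 3.2 completes the proof. ∎

### A.4 Proof of Proposition 3.4

By Theorem 3.2 it suffices to compare values of $\Gamma$.

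*Upper bound.* Let primes refer to the permuted schedule. Take a boost of cost at most $y\le K$ for arm $j$, and let $m(t)=\prod_{s<t}(1+r_j(s)\varepsilon_s^2)$. By (6), $m(t)\le1+K$. Split time into the $O(\ln\ln K)$ intervals on which $2^i\le1+\ln m(t)<2^{i+1}$, for $i\ge0$.

On interval $i$ we have $\sum\varepsilon_t^2\le ye^{1-2^i}$ and $\prod(1+r_j(t)\varepsilon_t^2)\le2e^{2^i}$. The restriction of the boost to this interval therefore costs at most $2ey$ in any order. By Lemma 3.1(a),

$$G_j(y)=O(\ln\ln K)\,G'_j(y)\qquad\text{for }y\le K.$$

For $x>\Gamma'$, define $y_j$ by $1/y_j=1/C'_j(x)+1/K$. Then $y_j\le K$, $G_j'(y_j)\le x$ and $\sum_j1/y_j\le2$. Lemma 3.1(b) gives $\Gamma=O(\ln\ln K)\,\Gamma'$.

*Example.* Let $K=4^n$ and $X=K\cdot n!$. For $i=1,\dots,n$, let $\rho_i=2^i/K$, and let phase $i$ have $\tau_i=X^2\rho_i/i^2$ rounds. In phase $i$, neighbor $j<K$ plays arm $j$ with probability $\rho_i$ and arm $K$ otherwise. Neighbor $K$ always plays arm $K$.

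In the order $1,\dots,n$, use the boost $\varepsilon_t=i/(\sqrt2X\rho_i)$ in phase $i$. Then $\tau_i\rho_i\varepsilon_t^2=1/2$. Its size is $\sum_iX/(\sqrt2\,i)$, and its cost for each $j<K$ is at most

$$\sum_i\frac{e^{i/2}}{2\rho_i}\le2.4K\le4(K-1).$$

Halving the boost shows that $\Gamma=\Omega(X\ln n)$.

In the order $n,\dots,1$, take any boost of cost at most $K$ for an arm $j<K$. Let $u_i$ be the sum of $\ln(1+\rho_i\varepsilon_t^2)$ over phase $i$. As in Lemma 3.1(d), the size of the boost is at most $X\sum_i\sqrt{2u_i}/i$. Put

$$U=\sum_iu_i,\qquad l=\max\{0,\lfloor U\rfloor-1\},\qquad U'=\sum_{i\le l}u_i.$$

The phases $i\le l$ come last and have rates at most $2^l/K$. If $l\ge1$, then (6) gives $e^U-e^{U-U'}\le2^l\le e^U/2$, so $U'\le\ln2$. If $l=0$, then $U'=0$. By Cauchy–Schwarz and $U<l+2$,

$$\sum_i\frac{\sqrt{u_i}}i\le\sqrt{2U'}+\sqrt{\frac{2U}{l+1}}=O(1).$$

Thus $G_j(K)=O(X)$ for $j<K$. Since $T\le2^{1-n}X^2$, Lemma 3.1(d) also gives $G_K(K)=O(X)$. By Lemma 3.1(b), the reversed schedule has $\Gamma=O(X)$. The ratio is $\Omega(\ln n)=\Omega(\ln\ln K)$. ∎

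## Appendix B: Reactive Neighbors

### B.1 The Construction

Let $k$ be the largest integer with $k^{3(k+2)}<K$, so that $k=\Theta(\ln K/\ln\ln K)$. Let $A=k^3$, and let $X$ be any positive multiple of $A^{k+1}$. There are $k$ phases. Phase $i$ has $\tau_i$ rounds, where

$$\rho_i=A^{i-k-1},\qquad\tau_i=X^2\rho_i,\qquad\varepsilon_t=\frac{\sqrt{\ln k}}{X\rho_i}<1\quad\text{for $t$ in phase $i$}.$$

Then $T\le2X^2/A$, and in each phase

$$\sum_t\varepsilon_t=X\sqrt{\ln k},\qquad\sum_t\rho_i\varepsilon_t^2=\ln k. \tag{7}$$

Each arm is either *dim* or *bright*. Initially arms $1,\dots,A^{k+2}$ are dim. The others, including arm $K$, are bright, and a bright arm stays bright. Neighbor $l$ plays arm $l$ whenever it is bright. If arm $l$ is dim in phase $i$, she plays it with probability $\rho_i$ and plays arm $K$ otherwise. So bright arms have rate $1$ and dim arms have rate $\rho_i$.

A reward of $1$ in round $t$ has *score* $1+\varepsilon_t$, and a reward of $0$ has score $1-\varepsilon_t$. Let $\Lambda_l$ be the product of the scores that neighbor $l$ has obtained from arm $l$ in the current phase. We use the following environments.

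- Under $P_0$, all rewards are independent Bernoulli$(\frac12)$. At the end of a phase, each dim arm $l$ independently stays dim with probability $\min\{1,\Lambda_l/A\}$.
- Under $P_j$, for $j\le A^{k+2}$, arm $j$ has mean $(1+\varepsilon_t)/2$ and always stays dim. Everything else is as under $P_0$.

We reveal these decisions to the individual at the end of each phase, which can only help her.

### B.2 The Benchmark Is Small

**Lemma B.1.** *Under every $P_j$ we have $\mathbb E_j\Gamma=O(X\sqrt{\ln k})$.*

*Proof.* Set $y_l=A^{k+4-i}$ if the last phase in which arm $l$ is dim is $i$. Set $y_l=K$ if arm $l$ is never dim.

Apply Lemma 3.1(d) to each dim phase separately, and once to all the bright rounds. In dim phase $i-d$ we have $\tau_{i-d}/\rho_{i-d}=X^2$ and $\rho_{i-d}\,y_l=A^{3-d}$. Therefore

$$G_l(y_l)\le X\sum_{d\ge0}\sqrt{2\ln(1+A^{3-d})}+\sqrt{2T\ln(1+y_l)}=O(X\sqrt{\ln k}).$$

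For the last term we used $T\le2X^2/k^3$ and $\ln(1+y_l)=O(k\ln k)$.

For $l\ne j$, the product $\Lambda_l$ has mean $1$ given the earlier phases. So arm $l$ stays dim with conditional probability at most $1/A$. The expected number of dim arms in phase $i$ is thus at most $1+A^{k+3-i}$, and

$$\mathbb E_j\sum_l\frac1{y_l}\le1+\frac{2k}A\le2.$$

Lemma 3.1(b) gives $\Gamma\le O(X\sqrt{\ln k})\,(1+\sum_l1/y_l)$ on every realization. Taking expectations proves the lemma. ∎

### B.3 Proof of Theorem 4.2

*Part (i).* We apply Lemma A.1 with $M_t=4A^i$ for $t$ in phase $i$.

By (7), the average over $j\le A^{k+2}$ of the quantity in condition 2 is at most

$$\frac1{A^{k+2}}\sum_{i=1}^k4A^i\,\frac{\ln k}{\rho_i}=\frac{4\ln k}{k^2}.$$

For large $k$, condition 2 therefore holds for some $j$. Fix this arm.

We next compute the likelihood ratio of $P_j$ to $P_0$. In a completed phase, the observations of neighbor $j$ and the decision to keep arm $j$ dim together contribute

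$$\frac{\Lambda_j}{\min\{1,\Lambda_j/A\}}=\max\{A,\Lambda_j\}.$$

The current phase contributes the running value of $\Lambda_j$. The only other factor is $O_t$, the product of the scores of arm $j$ in the rounds up to $t$ in which the individual played it and neighbor $j$ did not.

Under $P_j$, a score of arm $j$ has mean $1+\varepsilon_t^2$. Within a phase, $\Lambda_j$ is therefore a nonnegative submartingale, and by (7) its final mean is at most $k$. By Doob's maximal inequality and a union bound, it exceeds $A$ in some phase with probability at most $k\cdot k/A=1/k$. Moreover, $O_te^{-Z_t}$ is a nonnegative supermartingale starting at $1$, so it exceeds $4$ with probability at most $1/4$.

Outside these two events, every round $t$ of phase $i$ satisfies

$$L_{t-1}\le A^{i-1}\cdot A\cdot4e^{Z_{t-1}}=M_te^{Z_{t-1}}.$$

So condition 1 holds for $k\ge12$. By Lemma A.1, the expected regret against arm $j$ under $P_j$ is

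$$\frac12\,\mathbb E_j\sum_t\varepsilon_t\mathbf 1\{a(t)\ne j\}\ge\frac14\Big(kX\sqrt{\ln k}-\frac{\sqrt T}4\Big).$$

By Lemma B.1, this is at least $c'k\,\mathbb E_j\Gamma$ for a universal constant $c'>0$. The reward table can be drawn before play begins. Hence the same inequality holds conditionally on some fixed table.

*Part (ii).* Divide every $\varepsilon_t$ by $\sqrt k$. Let each dim arm stay dim with probability $1/A$, independently of everything else, except that arm $j$ always stays dim under $P_j$. The proof of Lemma B.1 and the bound for condition 2 still apply.

In phase $i$ the likelihood ratio is now $A^{i-1}\Lambda\,O_{t-1}$, where $\Lambda$ is the product of all the scores that neighbor $j$ has obtained from arm $j$ so far. This product is a $P_j$-submartingale with final mean at most $k$. It exceeds $A$ with probability at most $k^{-2}$, so condition 1 holds as before.

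The expected regret is at least

$$\frac14\Big(X\sqrt{k\ln k}-\frac{\sqrt T}4\Big)=\Omega(\sqrt k)\cdot\mathbb E_j\Gamma.$$

Now both the table and the schedule can be drawn before play begins, so some fixed pair satisfies the claimed inequality. ∎
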